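\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\mathrm d}

\title{Feedback Laws under Different Partial Observations:\\ Strong Well-Posedness and a Sharp Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether feedback laws determine an outcome in a stochastic differential game whose players have different observation equations. Each player acts on the conditional law of the state given her own observation, so the closed loop is a conditional mean-field stochastic differential equation (CMF-SDE, for short) with several endogenous filtrations. We assume Lipschitz coefficients and laws, bounded diffusion coefficients, and independent observation noises. We prove that every solution with a square integrable initial state $\xi$ is strong. If the controls enter only the drift of the state, there is exactly one solution whenever $\E\exp(\varepsilon|\xi|^{2/3})<\infty$ for some $\varepsilon>0$. The exponent $2/3$ is sharp: for every $\alpha<2/3$, a linear time-varying duopoly with linear feedback laws has two solutions although $\E\exp(|\xi|^\alpha)<\infty$. If the controls may also enter the observations, the sharp exponent is $2$. With a common observation, second moments suffice for uniqueness.
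\end{abstract}

\section{Introduction}

A feedback law tells a player how to act on her estimate of the state. Before a pair of laws can be called a saddle point, it has to determine an outcome. For Lipschitz laws under complete information, this is It\^o's theorem. Under partial observation the matter is circular: the estimates drive the state, the state drives the observations, and the observations determine the estimates.

Yu and Yue \cite{YY} extended the feedback laws of Yu \cite{Y} to a linear-quadratic (LQ, for short) zero-sum game in which both players read one observation process. They break the circle by Bensoussan's state decomposition \cite{B}, which replaces the observation filtration by that of the uncontrolled system. They point out that the resulting admissible set is not a Cartesian product. They also leave open the case of different observation equations, where nonlinear filtering equations appear.

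In this paper we study the closed loop in that case. There are $N$ players, the state obeys
\begin{equation}\label{Sys}
\dd x=b(t,x,u)\,\dd t+\sigma(t,x,u)\,\dd W+\bar\sigma(t,x,u)\,\dd\bar W,\qquad x(0)=\xi,
\end{equation}
with $u=(u_1,\dots,u_N)$ and $W=(W_1,\dots,W_N)$, and Player $i$ observes
\begin{equation}\label{Obs}
\dd y_i=h_i(t,x,u)\,\dd t+\dd W_i,\qquad y_i(0)=0.
\end{equation}
She uses the feedback law
\begin{equation}\label{Law}
u_i(t)=\psi_i\big(t,\mu_i(t)\big),\qquad \mu_i(t):=\mathrm{Law}\big(x(t)\,\big|\,\F^i_t\big),\qquad \F^i_t:=\sigma\{y_i(s),\ s\le t\}.
\end{equation}
The state decomposition no longer applies, even to a linear system, because a player cannot subtract the effect of a control that she does not know.

Three lines of work are related to \eqref{Sys}--\eqref{Law}. In the first, the conditioning filtration is given in advance. The equation is then solved by contraction, as in Carmona and Zhu \cite{CZ}. This is the result used in \cite{YY}.

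In the second, there is a single endogenous filtration. Buckdahn, Li and Ma \cite{BLM17,BLM23} constructed weak solutions on a reference probability space; see also Ma, Sun and Zhou \cite{MSZ} for a linear equation and Du, Li and Ye \cite{DLY} for particle approximations. The equations in \cite{BLM17,BLM23} allow forms of path and law dependence that we do not treat. The lack of a strong solution is noted in \cite{BLM17}, and Tsirelson's example \cite{Ts} shows that strong solvability is not automatic for feedback that depends on the observed path.

The third line has several observers, but is linear and Gaussian. It goes back to Willman \cite{Wi} and Townsend \cite{To}; see \cite{Ba,GSS} for recent work. There the hierarchy of beliefs about beliefs is encoded in deterministic kernels or matrices.

We know of no well-posedness theorem for several endogenous filtrations outside the Gaussian setting. The obstacle is that the sensitivity of a filter grows with its conditional variance, which is unbounded. With one observer, one stops the equation when this variance becomes large. With two observers this fails, since a stopping time for one is not a stopping time for the other. We show that the obstacle is real and locate it exactly. Our results, all for Lipschitz coefficients and laws with bounded $\sigma,\bar\sigma$, are as follows.
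\begin{itemize}
\item Every solution with $\xi\in L^2$ is strong (Theorem \ref{Thm:strong}).

\item Suppose that $u$ enters only $b$, as in the LQ game. If $\E\exp(\varepsilon|\xi|^{2/3})<\infty$ for some $\varepsilon>0$, then there is exactly one solution. The same holds with exponent $1$ if $u$ also enters $\sigma,\bar\sigma$, and with exponent $2$ if it enters $h$ (Corollary \ref{Cor:main}). In particular, for deterministic or Gaussian $\xi$, any Lipschitz law of one player can be played against any Lipschitz law of another. The admissible laws form a Cartesian product.

\item The exponents $2/3$ and $2$ cannot be lowered, even for two players and linear equations with bounded time-varying coefficients (Theorem \ref{Thm:ex} and Corollary \ref{Cor:ex}). In the first example the players use the linear laws given by the formula of \cite{YY}. With a common observation, uniqueness holds for every $\xi\in L^2$ (Proposition \ref{Prop:common}).
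\end{itemize}
The second solution in these examples is an induction that starts at infinity. A player of type $l$ learns from the behavior of type $l+1$, and infinitely many such steps fit into a finite time.

We borrow several ideas. Hellinger processes are classical \cite{JS}, and Lacker \cite{La} used the related relative entropy to solve McKean--Vlasov equations. The passage to large exponents in Lemma \ref{Lem:Cauchy} follows Yudovich \cite{Yu}. Proving strong solvability through the sensitivity of a filter to its input is in the spirit of Allinger and Mitter \cite{AM}. The chain of types is that of Rubinstein's electronic mail game \cite{Ru}, and the exchange of conditional expectations recalls Geanakoplos and Polemarchakis \cite{GP}.

Section \ref{Sec:Spa} fixes notation, and Section \ref{Sec:For} formulates the problem. Section \ref{Sec:Fil} compares the filters of two systems. Section \ref{Sec:WP} proves existence, uniqueness and strong solvability. Section \ref{Sec:Duo} constructs the duopoly with two outcomes, and Section \ref{Sec:Con} concludes.

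\section{Spaces}\label{Sec:Spa}

Fix $T>0$. The state takes values in $\R^n$, and $y=(y_1,\dots,y_N)$ takes values in $\R^d$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\PP-\PP'\|:=\sup_A|\PP(A)-\PP'(A)|$. We use the following spaces.
\begin{itemize}
\item $\mathcal P_1$ is the set of probability measures on $\R^n$ with a finite first moment. Its metric is
\[
\W(\mu,\mu'):=\sup\{\mu(\varphi)-\mu'(\varphi):\ \varphi\text{ is $1$-Lipschitz},\ \varphi(0)=0\}.
\]
\item $\Omega^\circ:=\R^n\times C([0,T];\R^d)\times C([0,T];\R^{\bar d})$ is the canonical space, with coordinates $(\xi,y,\bar W)$ and filtration $\{\F_t\}$. Under the \emph{reference probability} $\QQ$, the variable $\xi$ has its prescribed law and $(y,\bar W)$ is an independent standard Brownian motion.
\end{itemize}
Filtrations are augmented by null sets. The constants $C,c>0$ may change from line to line. They never depend on the exponents $p,q$ or on the index of a sequence.

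\section{Problem formulation}\label{Sec:For}

Write $h=(h_1,\dots,h_N)$. The following assumption is in force throughout.

\medskip
\noindent\textbf{Assumption (H1)} The maps $b,\sigma,\bar\sigma,h$ are Borel, and Lipschitz in $(x,u)$ uniformly in $t$. The laws $\psi_i:[0,T]\times\mathcal P_1\to\R^{k_i}$ are Borel, and Lipschitz for $\W$ uniformly in $t$. The functions $\sigma$, $\bar\sigma$, $b(\cdot,0,0)$, $h(\cdot,0,0)$ and $\psi_i(\cdot,\delta_0)$ are bounded, and $\E|\xi|^2<\infty$.
\medskip

This covers linear equations with bounded coefficients and additive noise, and all Lipschitz functions of $\E[x(t)\,|\,\F^i_t]$. The diffusion of the state may be degenerate. An observation noise $K_i(t)\,\dd W_i$, with $K_i$ and $K_i^{-1}$ bounded, is reduced to \eqref{Obs} by passing to $\int K_i^{-1}\dd y_i$. Players who share an observation can be merged, so a common observation is the case $N=1$.

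\begin{definition}
An \emph{admissible system} consists of a filtered probability space, a standard Brownian motion $(W,\bar W)$ on it, an initial state $\xi$ with the prescribed law, and adapted processes $(x,y,u)$ satisfying \eqref{Sys} and \eqref{Obs}. We require that $u_i$ be $\{\F^i_t\}$-progressively measurable and that $\E\int_0^T|u|^2\dd t<\infty$. The \emph{defect} of the system is $e=(e_1,\dots,e_N)$, where
\[
e_i(t):=u_i(t)-\psi_i\big(t,\mu_i(t)\big).
\]
The system is a \emph{solution} if $e=0$ almost everywhere. It is \emph{strong} if it is adapted to the filtration generated by $(\xi,W,\bar W)$.
\end{definition}

The answer will depend on how directly the controls reach the sensors. We define the \emph{order} of the system by
\[
m:=\begin{cases}3&\text{if none of $h,\sigma,\bar\sigma$ depends on $u$},\\
2&\text{if $h$ does not depend on $u$, but $\sigma$ or $\bar\sigma$ does},\\
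1&\text{otherwise}.\end{cases}
\]
The system in \cite{YY} has order $3$.

\medskip
\noindent\textbf{Assumption (H2)} $\E\exp(\varepsilon|\xi|^{2/m})<\infty$ for some $\varepsilon>0$.
\medskip

Assumption (H2) is equivalent to $\|\xi\|_q\le Cq^{m/2}$ for all $q\ge2$.

\medskip
\noindent\textbf{Problem (WP)} Decide when \eqref{Sys}--\eqref{Law} has exactly one solution, and whether it is strong.

\section{Filtering and comparison}\label{Sec:Fil}

In an admissible system, $u_i$ is a nonanticipative functional of $y_i$. After the substitution $\dd W=\dd y-h\,\dd t$, equation \eqref{Sys} is driven by $(y,\bar W)$ and has locally Lipschitz coefficients of linear growth. Hence $x$ is a nonanticipative functional of $(\xi,y,\bar W)$. We may therefore place the system on $\Omega^\circ$, under the law $\PP$ of this triple. We call $\PP$ the \emph{law of the system}.

Since $\int_0^T|h|^2\dd t<\infty$ $\PP$-a.s., Girsanov's theorem gives $\PP\ll\QQ$; see \cite[Chapter 7]{LS}. The density process $L$ is a continuous $\QQ$-martingale. With $Y=y$ and $\eta=h(t,x,u)$, the equations
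\begin{equation}\label{Ref}
\dd L=L\langle\eta,\dd Y\rangle,\qquad
\dd x=b(t,x,u)\,\dd t+\sigma(t,x,u)(\dd Y-\eta\,\dd t)+\bar\sigma(t,x,u)\,\dd\bar W
\end{equation}
hold as long as $L>0$. We allow $L$ to reach $0$, and any product containing a vanishing density is read as $0$.

We need \eqref{Ref} in a slightly wider setting. Take any filtered probability space with a Brownian motion $(Y,\bar W)$. Call $(x,u,\eta,L)$ a \emph{weighted state} if $L$ is a continuous nonnegative martingale with $L(0)=1$ and, up to each time $\inf\{t:L(t)\le1/\rho\}$, the paths of $u,\eta$ are square integrable and \eqref{Ref} holds.

Consider two weighted states with $x(0)=x'(0)$, and let $\Delta$ denote the difference between an unprimed and a primed quantity. Put
\[
w:=\sqrt{LL'},\qquad \delta:=\Delta\eta-\big[h(t,x,u)-h(t,x',u')\big].
\]
For a stopping time $\tau\le T$, define
\begin{gather*}
\HH(t):=\E\big(\sqrt{L(t\wedge\tau)}-\sqrt{L'(t\wedge\tau)}\big)^2,\\
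D(t):=\E\big[w(t)|\Delta x(t)|^2;\,t<\tau\big],\qquad U(t):=\E\big[w(t)|\Delta u(t)|^2;\,t<\tau\big].
\end{gather*}
Unless stated otherwise, $\tau=T$. When we compare admissible systems, $\E$ refers to $\QQ$, and $\delta=0$.

\begin{lemma}\label{Lem:Ito}
\begin{enumerate}
\item[(i)] $\HH(t)=\frac14\E\int_0^{t\wedge\tau}w|\Delta\eta|^2\dd s$.
\item[(ii)] $D(t)+\HH(t)\le C\int_0^t\big\{U(s)+\E[w|\delta|^2;\,s<\tau]\big\}\dd s$.
\item[(iii)] Let $\delta=0$. If $m\ge2$, then $\HH(t)\le C\int_0^tD\,\dd s$. If $m=3$, then also $\sqrt{D(t)}\le C\int_0^t\sqrt U\,\dd s$.
\end{enumerate}
\end{lemma}

\begin{proof}
While $w>0$, It\^o's formula gives
\[
\dd w=\tfrac12w\langle\eta+\eta',\dd Y\rangle-\tfrac18w|\Delta\eta|^2\dd t .
\]
The process $w$ is continuous and is absorbed at $0$. It is of class (D), because $w\le(L+L')/2$. Since $\HH(t)=2-2\E w(t\wedge\tau)$, localization and monotone convergence give (i). This part uses only the equations for $L$ and $L'$.

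Next, the drift of $w|\Delta x|^2$ is
\[
w\Big\{2\big\langle\Delta x,\ \Delta b-\tfrac12(\sigma+\sigma')\Delta\eta\big\rangle+|\Delta\sigma|^2+|\Delta\bar\sigma|^2-\tfrac18|\Delta\eta|^2|\Delta x|^2\Big\}.
\]
Here the covariation of $w$ and $\Delta x$ has combined with the drift of $\Delta x$ through the identity
\[
-\sigma\eta+\sigma'\eta'+\tfrac12\Delta\sigma\,(\eta+\eta')=-\tfrac12(\sigma+\sigma')\Delta\eta .
\]
Now $\sigma$ is bounded and $|\Delta\eta|\le C(|\Delta x|+|\Delta u|)+|\delta|$. So the drift is at most $Cw(|\Delta x|^2+|\Delta u|^2+|\delta|^2)$. We localize, and apply Gronwall's inequality and then Fatou's lemma. This gives the bound on $D$ in (ii), and the bound on $\HH$ follows from (i).

If $\delta=0$ and $m\ge2$, then $|\Delta\eta|\le C|\Delta x|$, and (i) gives the first claim in (iii). If $m=3$, the drift is at most $Cw(|\Delta x|^2+|\Delta x||\Delta u|)$. The localized expectation $\tilde D$ then satisfies
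\[
\tilde D(t)\le C\int_0^t\big(\tilde D+\sqrt{\tilde DU}\big)\dd s .
\]
Gronwall's inequality for the square root of the right side, followed by Fatou's lemma, gives the second claim.
\end{proof}

The next lemma is static. It applies to every $\sigma$-field, which is why it can serve all players at once.

\begin{lemma}\label{Lem:cond}
Let $L,L'$ be probability densities, and put $w=\sqrt{LL'}$ and $\HH=\E(\sqrt L-\sqrt{L'})^2$. Let $X,X'$ be square integrable under the respective measures, and let $\mu,\mu'$ be their conditional laws given a $\sigma$-field $\G$. Put $\ell=\E[L|\G]$ and $M=\mu(|\cdot|^2)$, and define $\ell',M'$ likewise. Then $\E[w|\G]\le\sqrt{\ell\ell'}$ and
\begin{equation}\label{Cond1}
\sqrt{\ell\ell'}\,\W(\mu,\mu')^2\le3\E\big[w|X-X'|^2\,\big|\,\G\big]+3(M+M')\theta,
\end{equation}
where $0\le\theta\le\min\{2\sqrt{\ell\ell'},\ \E[(\sqrt L-\sqrt{L'})^2|\G]\}$. Moreover, for $p\ge2$,
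\begin{equation}\label{Cond2}
\E\big[w\,\W(\mu,\mu')^2\big]\le3\E\big[w|X-X'|^2\big]+6\,\HH^{1-1/p}\big(\|X\|_{4p}^2+\|X'\|_{4p}^2\big),
\end{equation}
each norm being taken under its own measure.
\end{lemma}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality. Put $\theta:=2\sqrt{\ell\ell'}-2\E[w|\G]$. It has the stated bounds, since $2\sqrt{\ell\ell'}\le\ell+\ell'$.

On $\{\ell\ell'>0\}$ let $f=\sqrt{L/\ell}$ and $f'=\sqrt{L'/\ell'}$. For a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$,
\[
\mu(\varphi)-\mu'(\varphi)=\E\big[ff'\big(\varphi(X)-\varphi(X')\big)\big|\G\big]+\E\big[(f-f')\big(f\varphi(X)+f'\varphi(X')\big)\big|\G\big].
\]
We have $\E[ff'|\G]\le1$ and $\E[(f-f')^2|\G]=\theta/\sqrt{\ell\ell'}$. The Cauchy--Schwarz inequality now gives \eqref{Cond1}. Finally, by the inequalities of H\"older and Jensen,
\[
\E[\theta M]\le(\E\theta)^{1-1/p}\big(2\E[\sqrt{\ell\ell'}M^p]\big)^{1/p}
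\le2\HH^{1-1/p}\big(\E[\ell M^{2p}]\big)^{1/(2p)}\le2\HH^{1-1/p}\|X\|_{4p}^2 .
\]
The same bound holds for $M'$, and \eqref{Cond2} follows.
\end{proof}

We shall often use two consequences of the Cauchy--Schwarz inequality:
\begin{equation}\label{CS}
\E[wZ]\le\big(\E[LZ^2]\big)^{1/2}\quad(Z\ge0),\qquad \E[LZ]\le\E[wZ]+\HH^{1/2}\quad(0\le Z\le1).
\end{equation}
Also, the total variation distance between the two measures is at most $\HH^{1/2}$.

\begin{proposition}\label{Prop:comp}
Take two admissible systems whose states have bounded fourth moments. For $p\ge2$ put
\[
V_p(t):=\HH(t)^{1-1/p}\big(\|x(t)\|_{4p}^2+\|x'(t)\|_{4p}^2\big)+\|e(t)\|_4^2+\|e'(t)\|_4^2 .
\]
Then
\begin{equation}\label{Comp}
\int_0^T(D+U)\,\dd t\le C\int_0^TV_p\,\dd t,\qquad \HH(t)\le C\int_0^t(t-s)^{m-1}V_p(s)\,\dd s .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{CS}, $D$ is bounded. Apply \eqref{Cond2} with $\G=\F^i_t$ for each $i$, and use \eqref{CS} for the defects. This gives $U\le C(D+V_p)$. By Lemma \ref{Lem:Ito}(ii) and Gronwall's inequality,
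\[
D(t)+\HH(t)\le C\int_0^tV_p\,\dd s .
\]
This proves the first inequality in \eqref{Comp}, and the second for $m=1$. For $m=2$, insert the bound on $D$ into Lemma \ref{Lem:Ito}(iii).

For $m=3$, Lemma \ref{Lem:Ito}(iii) and Gronwall's inequality give $\sqrt{D}\le CF$, where $F(t):=\int_0^t\sqrt{V_p}\,\dd s$. Integration by parts yields $\int_0^tF^2\dd s=2\int_0^t(t-s)F\sqrt{V_p}\,\dd s$. Hence $\int_0^tF^2\dd s\le4\int_0^t(t-s)^2V_p\,\dd s$, which is Hardy's inequality. Since $\HH(t)\le C\int_0^tD\,\dd s$, the proof is complete.
\end{proof}

\section{Well-posedness of the closed loop}\label{Sec:WP}

\subsection{Existence and uniqueness in law}

Write $X(t):=\sup_{s\le t}|x(s)|$.

\begin{lemma}\label{Lem:mom}
Suppose that an admissible system satisfies $|u_i(t)|\le C(1+\E[X(t)|\G^i_t])$ for some $\sigma$-fields $\G^i_t$. Then, for $q\ge2$ and almost every $t$,
\[
\|X(T)\|_q+\|u(t)\|_q\le C\big(\|\xi\|_q+\sqrt q\big).
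\]
In particular, this holds for every solution.
\end{lemma}

\begin{proof}
Admissibility gives $X(T)\in L^2$. Since $\sigma$ and $\bar\sigma$ are bounded,
\[
X(t)\le Z+C\int_0^t\Big(X(s)+\sum_i\E[X(s)|\G^i_s]\Big)\dd s,\qquad \|Z\|_q\le C\big(\|\xi\|_q+\sqrt q\big).
\]
Consider the norm $\|X\|_{q,\rho}:=\sup\{\E|Xg|:\ \|g\|_{q/(q-1)}\le1,\ |g|\le\rho\}$. It is finite on $L^1$, conditional expectations do not increase it, and it increases to $\|X\|_q$ as $\rho\to\infty$. Apply Gronwall's inequality in this norm and let $\rho\to\infty$.
\end{proof}

Call a sequence of admissible systems $(x^j,u^j)$, with laws $\PP^j$, \emph{approximating} if $\|x^j(t)\|_8+\|u^j(t)\|_8$ is bounded uniformly in $j$ and $t$, and $\int_0^T\|e^j(t)\|_4^2\,\dd t\to0$. The next lemma does not use (H2).

\begin{lemma}\label{Lem:clos}
If the laws of an approximating sequence converge in total variation to $\PP$, then $\PP$ is the law of a solution.
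\end{lemma}

\begin{proof}
Let $w^{jl}$ be the weight for the pair $(j,l)$. Proposition \ref{Prop:comp} with $p=2$ gives
\begin{equation}\label{CauchyXU}
\int_0^T\E\big[w^{jl}\big(|x^j-x^l|^2+|u^j-u^l|^2\big)\big]\dd t\to0\qquad(j,l\to\infty).
\end{equation}
By \eqref{CS}, $(x^j,u^j)$ is Cauchy in $\dd t\otimes\PP$-measure. Pass to a subsequence along which the densities converge $\QQ$-a.s.\ and $(x^j,u^j)\to(x,u)$ almost everywhere. We may take $u_i$ to be a progressively measurable functional of $y_i$. By Fatou's lemma, $(x,u)$ inherits the moment bounds.

The integrals $\int_0^T(|x^j|^4+|u^j|^4)\dd t$ are bounded in $\PP$-probability. The maps $b,\sigma,\bar\sigma,h,\sigma h$ are continuous in $(x,u)$ and of linear growth. So their values along $(x^j,u^j)$ converge in $L^2(0,T)$, in $\PP$-probability.

Put $W:=y-\int h(t,x,u)\,\dd t$. The corresponding processes $W^j$ converge to $W$ in $\PP$-probability, and $(W^j,\bar W)$ is an $\{\F_t\}$-Brownian motion under $\PP^j$. Hence $(W,\bar W)$ is one under $\PP$. Equation \eqref{Ref} for $x^j$ holds on $\{L^j(T)>0\}$, whose $\PP$-probability tends to $1$. Passing to the limit, we find that $x$ has a continuous version satisfying \eqref{Sys}.

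It remains to check \eqref{Law}. By \eqref{CauchyXU} and Fatou's lemma, $\int_0^T\E[\sqrt{L^jL}\,|x^j-x|^2]\dd t\to0$. Then \eqref{Cond2} and \eqref{CS} show that $\W(\mu^j_i,\mu_i)\to0$ in $\dd t\otimes\PP$-measure. The defects tend to $0$ in the same sense. Therefore $u_i=\psi_i(t,\mu_i)$.
\end{proof}

\begin{lemma}\label{Lem:Cauchy}
If an approximating sequence satisfies $\|x^j(t)\|_q\le Cq^{m/2}$ for all $q\ge2$, $j$ and $t$, then its laws converge in total variation.
\end{lemma}

\begin{proof}
Let $f(t):=\limsup_{j,l\to\infty}\HH^{jl}(t)$, a nondecreasing function bounded by $2$. By \eqref{Comp} and Fatou's lemma, there is $C_0$ such that, for all $p\ge2$,
\[
f(t)\le F_p(t):=C_0\,p^m\int_0^t(t-s)^{m-1}f(s)^{1-1/p}\dd s .
\]
Suppose that $f=0$ on $[0,t_0)$, where $t_0\ge0$. Put $c_0=(4C_0)^{1/m}$ and $g(t)=(c_0(t-t_0)+\epsilon)^{mp}$ with $\epsilon>0$. Extending the integral down to the zero of $g$ and evaluating a beta integral, we get
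\[
C_0p^m\int_{t_0}^t(t-s)^{m-1}g(s)^{1-1/p}\dd s\le\frac{C_0\,p^m\,(m-1)!}{c_0^m\,(m(p-1))^m}\,g(t)\le\frac12g(t).
\]
The function $F_p$ is continuous, and $F_p(t_0)=0<g(t_0)$. At a first time where $F_p=g$, the last display would give $F_p\le g/2$. So there is no such time, and $f\le g$ on $[t_0,T]$.

Let $\epsilon\to0$ and then $p\to\infty$. It follows that $f(t)=0$ whenever $t<t_0+1/c_0$. As $c_0$ does not depend on $t_0$, finitely many steps give $f(T)=0$.
\end{proof}

\begin{theorem}\label{Thm:weak}
Let (H1) and (H2) hold. Then \eqref{Sys}--\eqref{Law} has a solution, and the joint law of $(\xi,W,\bar W,x,y,u)$ is the same for all solutions.
\end{theorem}

\begin{proof}
(i) \emph{Uniqueness.} Two solutions, listed alternately, form a sequence to which Lemmas \ref{Lem:mom} and \ref{Lem:Cauchy} apply. So $\PP=\PP'$. By \eqref{Comp}, the functionals $x$ and $u$ agree as well.

(ii) \emph{Existence.} Divide $[0,T]$ into $j$ equal intervals. For $t$ in the interval with left end $s$, set $u^j_i(t)=\psi_i(t,\mu^j_i(s))$. This defines an admissible system, one interval at a time, and Lemma \ref{Lem:mom} applies to it. By Lemmas \ref{Lem:clos} and \ref{Lem:Cauchy}, it remains to show that the defects vanish in the limit. We drop the index $j$ and note that $|e_i(t)|\le C\,\W(\mu_i(t),\mu_i(s))$.

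Apply Lemma \ref{Lem:cond} to $(L(t),x(t))$ and $(L(s),x(s))$, with $\G=\F^i_t$. Under $\QQ$, the increments of $y_i$ after $s$ are independent of $\F_s$. So the two conditional laws are $\mu_i(t)$ and $\mu_i(s)$. Lemma \ref{Lem:Ito}(i) for $L$ and $L(\cdot\wedge s)$, together with \eqref{CS} and the moment bounds, gives
\[
\HH+\E\big[w|x(t)-x(s)|^2\big]\le C(t-s).
\]
By \eqref{Cond2} with $p=2$ and \eqref{CS}, we obtain $\E^{\PP}[|e(t)|\wedge1]\le Cj^{-1/4}$. Since $\|e(t)\|_8$ is bounded, $\|e(t)\|_4\to0$ uniformly in $t$.
\end{proof}

\begin{remark}
So far we have not used that the players read disjoint groups of coordinates of $y$. Theorem \ref{Thm:weak} holds, with the same proof, when these groups overlap. For instance, the players may have a public signal in addition to private ones.
\end{remark}

\subsection{Strong solutions}

For a solution with law $\PP$, put
\begin{equation}\label{lM}
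\ell_i(t):=\E^{\QQ}[L(t)|\F^i_t],\qquad \bar M_i(t):=\E^{\PP}[X(T)^2|\F^i_t].
\end{equation}
Both $\ell_i$ and $\ell_i\bar M_i$ are $\QQ$-martingales in the Brownian filtration of $y_i$. Hence, $\PP$-a.s., $\ell_i$ is continuous and positive on $[0,T]$, and $\bar M_i$ is continuous. We regard $\ell_i,\bar M_i,\mu_i$ as nonanticipative functionals of $y_i$. Note that $\mu_i(t)(|\cdot|^2)\le\bar M_i(t)$.

\begin{theorem}\label{Thm:strong}
Under (H1), every solution of \eqref{Sys}--\eqref{Law} is strong.
\end{theorem}

\begin{proof}
We use the construction of Yamada and Watanabe; see \cite[Section 5.3.D]{KS}. It provides a space $(\Omega,\{\G_t\},\mathbb S)$ with two copies $(x,y,u)$ and $(x',y',u')$ of the given solution. They share $(\xi,W,\bar W)$ and are conditionally independent given this triple, and $(W,\bar W)$ is a $\{\G_t\}$-Brownian motion. It suffices to show that the copies coincide.

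(i) \emph{Localization.} We have $y_i'=y_i+\int\zeta_i\,\dd t$, where $\zeta_i:=h_i(t,x',u')-h_i(t,x,u)$. Put
\[
E_i:=\exp\Big(-\!\int\langle h_i,\dd W_i\rangle-\tfrac12\!\int|h_i|^2\dd t\Big),\qquad
Z_i:=\exp\Big(-\!\int\langle\zeta_i,\dd y_i\rangle-\tfrac12\!\int|\zeta_i|^2\dd t\Big),
\]
with $h_i=h_i(t,x,u)$. For large $\rho$, let $\tau$ be the first time, capped at $T$, at which one of
\[
E_i^{\pm1},\quad Z_i^{\pm1},\quad \ell_i(y_i)^{\pm1},\quad \ell_i(y_i')^{\pm1},\quad \bar M_i(y_i),\quad \bar M_i(y_i')\qquad(1\le i\le N)
\]
reaches $\rho$. Then $\mathbb S(\tau=T)\to1$ as $\rho\to\infty$. Define the integrable functions
\[
A_i(t):=\E^{\mathbb S}\big[|u_i(t)-u_i'(t)|^2;\,t<\tau\big],\qquad A:=\sum_iA_i .
\]

(ii) \emph{Two weighted states.} Fix $i$. Under $\tilde{\mathbb S}:=E_i(\tau)\mathbb S$, the process $\tilde y:=W_i+\int h_i1_{[0,\tau]}\dd t$ is a Brownian motion. Put $\zeta:=\zeta_i1_{[0,\tau]}$, $Z:=Z_i(\cdot\wedge\tau)$ and $\tilde y':=\tilde y+\int\zeta\,\dd t$. Under $Z(T)\tilde{\mathbb S}$, the process $\tilde y'$ is a Brownian motion. On $[0,\tau]$ we have $\tilde y=y_i$ and $\tilde y'=y_i'$.

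Enlarge $(\Omega,\tilde{\mathbb S})$ by an independent copy $\varpi$ of the remaining coordinates $(\xi,(y_j)_{j\ne i},\bar W)$ of $\Omega^\circ$, distributed as under $\QQ$. The point $\omega:=(\tilde y,\varpi)\in\Omega^\circ$ has law $\QQ$. The point $\omega':=(\tilde y',\varpi)$ has law $\QQ$ after the change of measure by $Z(T)$. Let $(Y,\bar W)$ be the Brownian coordinates of $\omega$. We evaluate the functionals $x,u,\eta,L$ of the solution at these two points. By \eqref{Ref} and the product rule,
\[
\big(x(\omega),u(\omega),\eta(\omega),L(\omega)\big)\qquad\text{and}\qquad\big(x(\omega'),u(\omega'),\eta(\omega')-\iota_i\zeta,ZL(\omega')\big)
\]
are weighted states for $(Y,\bar W)$. Here $\iota_i$ embeds a vector as the $i$th block of $\R^d$. For this pair, $|\delta|=|\zeta|$. Let $D,U,\HH$ refer to this pair and to $\tau$.

(iii) \emph{The estimate.} For $j\ne i$, the control $u_j$ depends only on $\varpi$, so it is the same in both weighted states. On $\{t<\tau\}$, the difference of the $i$th controls is $u_i(t)-u_i'(t)$, which is $\G_t$-measurable.

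Apply Lemma \ref{Lem:cond} with $\G=\G_t$. Conditioning on $\G_t$ means integrating out $\varpi$. By Bayes' formula, on $\{t<\tau\}$ the conditional laws are $\mu_i(t,y_i)$ and $\mu_i(t,y_i')$, while $\ell=\ell_i(t,y_i)$ and $\ell'=Z(t)\ell_i(t,y_i')$. On this event, $\sqrt{\ell\ell'}$ and $\dd\tilde{\mathbb S}/\dd\mathbb S$ are bounded above and below, and $M+M'\le2\rho$. Thus, for almost every $t$,
\[
U\le C_\rho A_i,\qquad A_i\le C_\rho(D+\HH),\qquad \E\big[w|\delta|^2;\,t<\tau\big]\le C_\rho\,\E^{\mathbb S}\big[|\zeta_i|^2;\,t<\tau\big],
\]
where the middle inequality is \eqref{Cond1}. Lemma \ref{Lem:Ito}(ii) now gives
\[
A_i(t)\le C_\rho\int_0^t\Big\{A_i(s)+\E^{\mathbb S}\big[|\zeta_i(s)|^2;\,s<\tau\big]\Big\}\dd s .
\]
On the original space, $|\zeta_i|\le C(|x-x'|+|u-u'|)$. The usual Lipschitz estimate for \eqref{Sys} gives $\E^{\mathbb S}|x(t\wedge\tau)-x'(t\wedge\tau)|^2\le C\int_0^tA\,\dd s$. Summing over $i$, we obtain $A(t)\le C_\rho\int_0^tA\,\dd s$. So $A=0$, and the copies agree up to $\tau$. Let $\rho\to\infty$.
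\end{proof}

A strong solution can be transported to any probability space carrying $(\xi,W,\bar W)$. Two strong solutions that have the same joint law with $(\xi,W,\bar W)$ are the same function of this triple. Theorems \ref{Thm:weak} and \ref{Thm:strong} therefore give our main positive result.

\begin{corollary}\label{Cor:main}
Let (H1) and (H2) hold. On any probability space carrying $(\xi,W,\bar W)$, the system \eqref{Sys}--\eqref{Law} has exactly one solution, and this solution is strong.
\end{corollary}

\subsection{The case of a common observation}

\begin{proposition}\label{Prop:common}
Let (H1) hold and $N=1$. Then, for given $(\xi,W,\bar W)$, there is at most one solution.
\end{proposition}

\begin{proof}
Place two solutions on $\Omega^\circ$. With the notation \eqref{lM}, let $\tau$ be the first time, capped at $T$, at which one of $1/\ell_1,\bar M_1,1/\ell_1',\bar M_1'$ reaches $\rho$. Then $\{t<\tau\}\in\F^1_t$. So $U$ is bounded, and \eqref{Cond1} gives $U\le C(D+\rho\HH)$. By Lemma \ref{Lem:Ito}(ii), $D=U=\HH=0$. In particular, $\PP=\PP'$ on $\F_\tau$.

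The event that an unprimed process reaches $\rho$ has $\PP$-probability tending to $0$ as $\rho\to\infty$. The same is true of the primed processes under $\PP'$. Since the two measures agree on $\F_\tau$, we get $\PP(\tau<T)\to0$. Hence the two solutions have the same law and the same functionals $x,u$. Theorem \ref{Thm:strong} finishes the proof.
\end{proof}

\section{Application to a duopoly problem}\label{Sec:Duo}

We now show that, with two observation equations, the exponent in (H2) cannot be lowered for $m=3$ or $m=1$.

\subsection{Formulation of the duopoly problem}

Firm $i$ $(i=1,2)$ has a position $z_i$, a hidden benchmark $r_i$ and a hidden fundamental $s_i$. The last two are random and constant in time, and the state is $x=(r_1,r_2,s_1,s_2,z_1,z_2)$. A firm receives a noisy signal of its fundamental, and then of its rival's position:
\begin{equation}\label{Duo}
\left\{
\begin{aligned}
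&\dd z_i=B_i(t)u_i\,\dd t,\qquad z_i(0)=0,\\
&\dd y_i=\big[1_{[0,1]}(t)\,s_i+z_{3-i}\big]\dd t+\dd W_i,\qquad y_i(0)=0,\\
&u_i(t)=\E[r_i\,|\,\F^i_t].
\end{aligned}
\right.
\end{equation}
This is a linear system of order $3$. Its feedback laws come from the objective functional
\begin{equation}\label{DuoJ}
J=\frac12\E\int_0^T\big[R_2|u_2-r_2|^2-R_1|u_1-r_1|^2\big]\dd t,\qquad R_1,R_2>0.
\end{equation}
This is the duopoly functional of \cite[Section 6]{YY}, without terminal cost and with the benchmarks included in the state. Its Riccati equation has the solution $P=0$. The formula of \cite{YY} then tells Firm $i$ to play its estimate of $r_i$, as in \eqref{Duo}.

Fix $0<\alpha<2/3$ and $\beta\in(3/2,1/\alpha)$. We now choose the data.

\emph{The initial state.} Let $\nu$ take the value $l\ge1$ with probability $2^{-l}$. The \emph{type} $\kappa_1$ of Firm 1 is the odd one of $\nu,\nu+1$, and the type $\kappa_2$ of Firm 2 is the even one. Put
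\[
s_i=\kappa_i^\beta,\qquad
r_i=\begin{cases}50\kappa_i^\beta&\text{if }\kappa_i=\nu\ge2,\\-25\kappa_i^\beta&\text{if }\kappa_i=\nu+1,\\0&\text{if }\kappa_i=\nu=1.\end{cases}
\]
A firm of type $l\ge2$ faces type $l+1$ with probability $1/3$, and type $l-1$ with probability $2/3$. Hence $\E[r_i|\kappa_i]=0$. Since $|\xi|\le C\nu^\beta$ and $\alpha\beta<1$,
\begin{equation}\label{Tail}
\E\exp(|\xi|^\alpha)<\infty,\qquad \|r_i\|_q\le Cq^\beta .
\end{equation}

\emph{The coefficients.} For $k\ge1$ let $a_k:=(k+1)^{-\beta}$, and let \emph{round} $k$ be the interval $I_k=(t_{k+1},t_k]$, where
\[
t_k:=1+\sum_{j\ge k}(12a_j^2)^{1/3},\qquad T:=t_1 .
\]
The series converges because $\beta>3/2$. Rounds with larger indices come \emph{earlier}, and they accumulate at time $1$. In round $k$, the firm whose type has the parity of $k$ \emph{listens}, and the other firm \emph{speaks}. The speaker's coefficient $B_i$ equals $1$ on the first half of $I_k$ and $-1$ on the second half. At all other times $B_i=0$.

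Suppose that in each round $k$ the speaker's control is a constant $v_k$, her \emph{message}. Her position on $I_k$ is then $v_k\Phi_k$, where $\Phi_k$ is a tent function that vanishes at both ends and satisfies $\int_{I_k}\Phi_k^2\,\dd t=a_k^2$. If Firm $i$ listens, put
\[
Y_k:=a_k^{-1}\int_{I_k}\Phi_k\,\dd y_i=a_kv_k+G_k .
\]
The $G_k$ are independent standard Gaussian variables. Round $k$ multiplies the density $L$ by $\exp(a_kv_kY_k-\frac12a_k^2v_k^2)$. During the round the speaker observes only noise, so her estimate of her benchmark stays constant.

\subsection{Two solutions to the duopoly problem}

The process $u=0$ is a solution of \eqref{Duo}. Indeed, $y_i$ then depends only on $(\kappa_i,W_i)$, and $\E[r_i|\kappa_i]=0$. We call it the \emph{silent solution}. To find another one, we first consider an ideal situation in which each firm is told its type.

\begin{lemma}\label{Lem:ideal}
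There are continuous functions $g_{l,k}(Y_l,Y_{l-2},\dots,Y_{k+1})$, defined for $1\le k<l$ with $l-k$ odd and bounded by $50l^\beta$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose that a speaker of type $l$ sends $v_k=g_{l,k}$ for $k<l$ and $v_k=0$ for $k>l$. Then, in every round, the speaker $i$ sends $v_k=\E[r_i\,|\,\kappa_i,\F^i_{t_{k+1}}]$.
\item[(b)] $g_{l,l-1}\le-10l^\beta$ on $[-4,4]$ for every $l\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under any rules of this form, both possible rivals of type $l$ send $0$ in rounds $j\ge l+2$. Type $l$ herself speaks in round $l+1$. So she learns nothing before round $l$, and (a) holds for $k>l$. For $k<l$, Bayes' formula turns (a) into
\begin{equation}\label{Bayes}
g_{l,k}=50l^\beta\,\frac{F^+-F^-}{F^++2F^-},\qquad
F^\pm:=\int\exp\Big\{\sum_{j=k+1}^{l+1}\big(a_jv_jY_j-\tfrac12a_j^2v_j^2\big)\Big\}.
\end{equation}
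Here the $v_j$ are the messages of types $l$ and $l\pm1$. The integral is over those $Y_j$ that the rival hears, with respect to the standard Gaussian measure.

(i) \emph{Truncation.} Fix $K$. Put $g_{l,k}=0$ for $l>K$, and $g_{K,k}=-10K^\beta$. The right side of \eqref{Bayes} involves only rounds $j>k$. So it defines $g_{l,k}$ for $l<K$, successively for $k=K-2,\dots,1$, and $|g_{l,k}|\le50l^\beta$.

We prove (b) for $2\le l\le K$ by downward induction. It holds for $l=K$. Suppose that it holds for $l+1$, and take $k=l-1$ in \eqref{Bayes}. Then $F^-=1$ and
\[
F^+=\E\exp\big(VY_l-\tfrac12V^2\big),\qquad V:=(l+1)^{-\beta}g_{l+1,l}(G),
\]
where $Y_l$ is held fixed and $G$ is standard Gaussian. Let $|Y_l|\le4$. On $\{|G|\le4\}$ we have $V\le-10$, so the exponential is at most $e^{-10}$. Otherwise it is at most $e^{Y_l^2/2}\le e^8$, and
\[
\PP(|G|>4)\le\frac{2e^{-8}}{4\sqrt{2\pi}}\le\frac{e^{-8}}4 .
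\]
Thus $F^+\le e^{-10}+\frac14\le\frac12$, and \eqref{Bayes} gives $g_{l,l-1}\le-10l^\beta$.

(ii) \emph{The limit $K\to\infty$.} Fix $l$. All messages in \eqref{Bayes} are bounded by $50(l+1)^\beta$, and those of the rival depend only on the variables of integration. Regard $F^\pm$ as functions of the observations and the earlier messages of type $l$. On bounded sets they are Lipschitz and bounded away from $0$, uniformly in $K$. By downward induction on $k$, each $g_{l,k}$ is locally Lipschitz, uniformly in $K>l$.

Along a diagonal subsequence, all the $g_{l,k}$ converge locally uniformly. The limits satisfy (b). By dominated convergence they satisfy \eqref{Bayes} for all $l$ and $k$.
\end{proof}

\begin{theorem}\label{Thm:ex}
For every $\alpha\in(0,2/3)$, the data above satisfy (H1) and $\E\exp(|\xi|^\alpha)<\infty$, and \eqref{Duo} has two strong solutions with different laws. They give different values of \eqref{DuoJ} for all ratios $R_1/R_2$ except at most one.
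\end{theorem}

\begin{proof}
The proof has four steps.

(i) \emph{Guessing the types.} Let $\hat\kappa_i$ be the positive integer $l$, of Firm $i$'s parity, for which $l^\beta$ is nearest to $y_i(1)=\kappa_i^\beta+W_i(1)$. Then $\hat\kappa_i^\beta\le C(1+|y_i(1)|)$. The \emph{guessing system} uses the rules of Lemma \ref{Lem:ideal} with $\hat\kappa_i$ in place of $\kappa_i$. Denote its messages by $\tilde v_k$, and those of the ideal system by $v_k$. In each system only finitely many messages are nonzero, so both can be built from the same $(\xi,W)$ by a finite recursion.

The two systems agree up to time $t_K$ outside the event
\[
N_K:=\bigcup_{i=1,2}\big\{\hat\kappa_i\ne\kappa_i,\ \max(\hat\kappa_i,\kappa_i)\ge K\big\}.
\]
Indeed, outside $N_K$ each firm either guesses correctly or sends $0$ in both systems in all rounds $k\ge K$. On $N_K$ we have $|W_i(1)|\ge cK^{\beta-1}$ for some $i$. Therefore
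\begin{equation}\label{epsK}
\PP(N_K)\le\epsilon_K:=C\exp(-cK^{2\beta-2}),\qquad\text{and }\ 2\beta-2>1 .
\end{equation}

Let Firm $i$ speak in round $K$, and let $\varphi$ be a functional of $y_i$ on $[0,t_{K+1}]$ with $|\varphi|\le1$. In the ideal system, $\E[(r_i-v_K)\varphi]=0$. So in the guessing system,
\[
\big|\E[(r_i-\tilde v_K)\varphi]\big|\le\E\big[(2|r_i|+|v_K|+|\tilde v_K|)1_{N_K}\big]\le C\epsilon_K^{1/2}.
\]
Taking the supremum over $\varphi$ bounds the $L^1$ norm of $\tilde v_K-\E[r_i|\F^i_{t_{K+1}}]$. Its third moment is bounded uniformly in $K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Err}
\E\big|\tilde v_K-\E[r_i|\F^i_{t_{K+1}}]\big|^2\le C\epsilon_K^{1/4}.
\end{equation}

(ii) \emph{An approximating sequence.} Define a system with law $\PP^K$ as follows. In rounds $k\ge K$, the speaker acts as in the guessing system. In rounds $k=K-1,\dots,1$, she sends $\E[r_i|\F^i_{t_{k+1}}]$, which equals $\E[r_i|\F^i_t]$ throughout the round. When Firm $i$ is not speaking, $B_i=0$, and we put $u_i(t)=\E[r_i|\F^i_t]$.

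This system is admissible, and its moments of every order are bounded uniformly in $K$ and $t$. Its defect vanishes outside $(1,t_K]$, and $t_K\to1$. So the sequence is approximating.

(iii) \emph{Convergence.} Compare $\PP^K$ and $\PP^{K+1}$, and write $\HH_k:=\HH(t_k)$. The two laws agree up to time $t_{K+1}$, so $\HH_{K+1}=0$. Let $\Delta v_k$ be the difference of their messages in round $k$. Since $w$ is a supermartingale and $a_k\le1$, Lemma \ref{Lem:Ito}(i) gives
\[
\HH_k\le\HH_{k+1}+\E^{\QQ}\big[w(t_{k+1})|\Delta v_k|^2\big].
\]
For $k=K$, \eqref{Err} yields $\HH_K\le C\epsilon_K^{1/4}$. For $k<K$, both messages are conditional means of the same variable $r_i$. Apply \eqref{Cond2} with $X=X'=r_i$ and $p=K$, and use \eqref{Tail}. We get
\[
\HH_k\le CK^{2\beta}\,\HH_{k+1}^{1-1/K}.
\]
We iterate this $K-1$ times and use $(1-1/K)^{K-1}\ge1/3$. For large $K$,
\[
\|\PP^K-\PP^{K+1}\|^2\le\HH_1\le(CK^{2\beta})^K\,\HH_K^{1/3}\le\exp\big(CK\log K-cK^{2\beta-2}\big)\le16^{-K}.
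\]
Hence $\PP^K$ converges to a measure $\PP^\infty$, and $\|\PP^\infty-\PP^K\|\le2\cdot4^{-K}$ for large $K$. By Lemma \ref{Lem:clos}, $\PP^\infty$ is the law of a solution. By Theorem \ref{Thm:strong}, this solution is strong.

(iv) \emph{The solution is not silent.} Let $A_K:=\{\nu=K,\ Y_K\le-5\}$. In the silent solution, $Y_K=G_K$, so $A_K$ has probability less than $0.1\cdot2^{-K}$.

Consider the ideal system on $\{\nu=K\}$. The speaker of round $K$ has type $K+1$. She has heard $Y_{K+1}=G_{K+1}$, because type $K$ sends $0$ in round $K+1$. If $|G_{K+1}|\le4$, then $a_Kv_K\le-10$ by Lemma \ref{Lem:ideal}(b). If also $G_K\le5$, then $Y_K\le-5$. So $A_K$ has probability at least $0.9\cdot2^{-K}$ in the ideal system. Since $\PP^K$ is the law of the guessing system up to time $t_K$,
\[
\PP^\infty(A_K)\ge0.9\cdot2^{-K}-\epsilon_K-2\cdot4^{-K}>0.1\cdot2^{-K}
\]
for large $K$. Thus the two laws differ.

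Finally, every solution satisfies $\E|u_i-r_i|^2=\E r_i^2-\E u_i^2$. The two values of $J$ therefore differ by
\[
\frac12\Big(R_1\,\E\int_0^Tu_1^2\,\dd t-R_2\,\E\int_0^Tu_2^2\,\dd t\Big),
\]
computed for the second solution. The two integrals are not both zero, so this vanishes for at most one ratio $R_1/R_2$.
\end{proof}

\subsection{Noisy observation of the controls}

\begin{corollary}\label{Cor:ex}
For every $\alpha\in(0,2)$ there is a linear two-player system of order $1$, with bounded time-varying coefficients and linear feedback laws, that satisfies (H1) and $\E\exp(|\xi|^\alpha)<\infty$ and has two strong solutions with different laws.
\end{corollary}

\begin{proof}
Choose $\beta\in(1/2,1/\alpha)$ and an integer $d_0$ with $\gamma:=\beta-1/d_0>1/2$. For each $j\ge0$, place the points $\varsigma(l)$, $2^j\le l<2^{j+1}$, on the sphere of radius $2^{j\beta}$ in $\R^{d_0+1}$, at mutual distances at least $c2^{j\gamma}$. Then $|\varsigma(l)|$ is comparable to $l^\beta$, and $|\varsigma(l)-\varsigma(l')|\ge c\max(l,l')^\gamma$ for $l\ne l'$.

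Keep the definitions of $\nu,\kappa_i,r_i,a_k$, and put $s_i=\varsigma(\kappa_i)$. Remove the positions $z_i$ and let
\[
\dd y_i=\big[1_{[0,1]}(t)\,s_i+B_{3-i}(t)\,u_{3-i}\,\mathbf e\big]\dd t+\dd W_i ,
\]
where $\mathbf e$ is a unit vector. Round $k$ now has length $a_k^2$, and these lengths are summable because $\beta>1/2$. Put $B_i=1$ when Firm $i$ speaks and $B_i=0$ otherwise.

With $\Phi_k=1_{I_k}$ and $Y_k=a_k^{-1}\int_{I_k}\langle\mathbf e,\dd y_i\rangle$, we again have $Y_k=a_kv_k+G_k$. So Lemma \ref{Lem:ideal} is unchanged. Let $\hat\kappa_i$ index the nearest point $\varsigma(l)$ of the right parity. Then \eqref{epsK} holds with the exponent $2\gamma>1$ in place of $2\beta-2$. The rest of the proof of Theorem \ref{Thm:ex} uses this exponent only through the fact that it exceeds $1$, so it applies as it stands.
\end{proof}

\section{Conclusion and further work}\label{Sec:Con}

Under (H1) and (H2), Lipschitz feedback laws determine a unique strong outcome, however many players observe the state through separate sensors. The tail condition is the price of different observations: it is not needed for uniqueness with a common observation, and its exponent is sharp for $m=3$ and $m=1$.

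We have not shown that the exponent $1$ is sharp for $m=2$, and our examples use coefficients that switch infinitely often. For overlapping observations we have proved existence and uniqueness in law, but not strong solvability. Finally, we have determined when a pair of laws has an outcome, but not which pairs are saddle points. Corollary \ref{Cor:main} gives a product class of nonlinear laws in which that question is well defined.

\begin{thebibliography}{99}

\bibitem{AM} D.~F. Allinger and S.~K. Mitter. New results on the innovations problem for non-linear filtering. \emph{Stochastics}, 4:339--348, 1981.

\bibitem{Ba} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.

\bibitem{B} A. Bensoussan. \emph{Estimation and Control of Dynamical Systems}. Springer, 2018.

\bibitem{BLM17} R. Buckdahn, J. Li and J. Ma. A mean-field stochastic control problem with partial observations. \emph{Ann. Appl. Probab.}, 27:3201--3245, 2017.

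\bibitem{BLM23} R. Buckdahn, J. Li and J. Ma. A general conditional McKean--Vlasov stochastic differential equation. \emph{Ann. Appl. Probab.}, 33:2004--2023, 2023.

\bibitem{CZ} R. Carmona and X. Zhu. A probabilistic approach to mean field games with major and minor players. \emph{Ann. Appl. Probab.}, 26:1535--1580, 2016.

\bibitem{DLY} K. Du, Y. Li and Y. Ye. Particle approximation for a conditional McKean--Vlasov stochastic differential equation. arXiv:2403.17555, 2024.

\bibitem{GP} J.~D. Geanakoplos and H.~M. Polemarchakis. We can't disagree forever. \emph{J. Econom. Theory}, 28:192--200, 1982.

\bibitem{GSS} Y. Guan, I. Shames and T.~H. Summers. Best response convergence for zero-sum stochastic dynamic games with partial and asymmetric information. arXiv:2501.06181, 2025.

\bibitem{JS} J. Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.

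\bibitem{KS} I. Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.

\bibitem{La} D. Lacker. On a strong form of propagation of chaos for McKean--Vlasov equations. \emph{Electron. Commun. Probab.}, 23, paper 45, 2018.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2nd edition, 2001.

\bibitem{MSZ} J. Ma, R. Sun and Y. Zhou. Kyle--Back equilibrium models and linear conditional mean-field SDEs. \emph{SIAM J. Control Optim.}, 56:1154--1180, 2018.

\bibitem{Ru} A. Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{Amer. Econom. Rev.}, 79:385--391, 1989.

\bibitem{To} R.~M. Townsend. Forecasting the forecasts of others. \emph{J. Political Economy}, 91:546--588, 1983.

\bibitem{Ts} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20:416--418, 1975.

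\bibitem{Wi} W.~W. Willman. Formal solutions for a class of stochastic pursuit-evasion games. \emph{IEEE Trans. Automat. Control}, 14:504--509, 1969.

\bibitem{Y} Z. Yu. An optimal feedback control-strategy pair for zero-sum linear-quadratic stochastic differential game: the Riccati equation approach. \emph{SIAM J. Control Optim.}, 53:2141--2167, 2015.

\bibitem{YY} Z. Yu and W. Yue. Linear-quadratic zero-sum stochastic differential game with partial observation. arXiv:2510.24493, 2025.

\bibitem{Yu} V.~I. Yudovich. Non-stationary flow of an ideal incompressible liquid. \emph{USSR Comput. Math. Math. Phys.}, 3:1407--1456, 1963.

\end{thebibliography}

\end{document}
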